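# A Short Convergence Proof for the Majorized Semismooth Newton-CG Method in SDPNAL+

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem for the majorized semismooth Newton-CG method of Yang, Sun and Toh [Mathematical Programming Computation, 7 (2015), pp. 331–366]. The proof consists of one completed square and one descent inequality. The square, centred at a Slater point, bounds the iterates. Centred at a limiting multiplier, it shows that their accumulation points are optimal. No duality theorem, majorizing function or projected gradient estimate is needed. Only one of the two original stopping criteria is used, and we show that the pair, as printed, can be impossible to satisfy. In a separate argument we also remove the relative interior hypothesis from the theorem.

## 1 Introduction

Let $\mathcal S^n$ denote the real symmetric matrices of order $n$, with the trace inner product. Let $\mathcal K=\mathcal S^n_+$, and let $\mathcal P\subseteq\mathcal S^n$ be a polyhedral convex cone. We write $\mathcal C^*$ for the dual of a closed convex cone $\mathcal C$, and $\Pi$ for metric projection. By Moreau's decomposition [7], every $M\in\mathcal S^n$ satisfies

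$$M+\Pi_{\mathcal C^*}(-M)=\Pi_{\mathcal C}(M),\qquad \langle \Pi_{\mathcal C}(M),\Pi_{\mathcal C^*}(-M)\rangle=0. \tag{1}$$

Given $C\in\mathcal S^n$, $b\in\mathbb R^m$ and a surjective linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, consider the dual pair

$$\text{(P)}\quad \max\{\langle -C,X\rangle \mid X\in\mathcal F\},\qquad \mathcal F:=\{X\in\mathcal K\cap\mathcal P\mid \mathcal AX=b\},$$

$$\text{(D)}\quad \min\{\langle -b,y\rangle\mid \mathcal A^*y+S+Z=C,\ W\in\Omega\},$$

where $W=(y,S,Z)$ and $\Omega:=\mathbb R^m\times\mathcal K^*\times\mathcal P^*$. The primal half of the standing assumption of [13] is in force throughout.

**Assumption 1.** The set $\mathcal F$ contains a positive definite matrix $X_0$.

For $\sigma>0$, the augmented Lagrangian of (D) is

$$L_\sigma(W;X)=\langle -b,y\rangle+\langle X,E(W)\rangle+\frac\sigma2\|E(W)\|^2,\qquad E(W):=\mathcal A^*y+S+Z-C,$$

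and the inexact augmented Lagrangian method reads

$$W^{k+1}\approx\arg\min_{W\in\Omega}L_{\sigma_k}(W;X^k),\qquad X^{k+1}=X^k+\sigma_kE(W^{k+1}). \tag{2}$$

In [13], Yang, Sun and Toh extended SDPNAL [14] to SDPNAL+ by solving the inner problems of (2) with a majorized semismooth Newton-CG (MSNCG) method. Their main convergence result is [13, Theorem 2.5], which concerns this method; their results on the outer iteration are deduced from Rockafellar's theory. Their proof obtains bounded level sets from conjugate duality. It eliminates $Z$, majorizes the reduced objective, and controls the steps by a first stopping criterion. It then uses a second criterion, together with a comparison of projected gradients, to show that the stationarity residual tends to zero.

We know of no later proof of this theorem. Sun et al. [10, 11] analyze different algorithms with prescribed summable tolerances, and Häusner et al. [5] study inexact alternating minimization under quadratic growth.

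Here we keep $Z$ as a variable and work with the quadratic $L_\sigma$ itself. The $Z$-update then yields a decrease that makes the first criterion unnecessary, and a single identity gives both boundedness and optimality.

The ingredients come from the dual analysis of Dykstra's algorithm by Han [4] and by Gaffke and Mathar [3]. Our identity is the conic form of the duality gap formula of [3]; see also Pang [8, (2.15)]. Passing from sufficient decrease to optimal accumulation points is standard for exact block steps; see Wang and Pong [12, Proposition 3.2]. Our contribution is to observe that these devices handle the inexact steps of MSNCG at no extra cost.

The paper is arranged as follows. Section 2 treats the inner problems, and **the whole proof of the convergence theorem is Lemma 2.1 together with Section 2.2**. That proof does not use the remaining results. They show that the inner solver stops (Section 2.1), weaken the hypothesis (Section 2.3), and derive the global convergence of (2) from the same identity (Section 3). Local rates are not considered. All numbering quoted from [13] refers to its arXiv version.

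## 2 The Majorized Semismooth Newton-CG Method and the Inner Problems

Fix $\sigma>0$ and $\widetilde X\in\mathcal S^n$. The inner problem and its reduced form are

$$\min\{\phi(W):=L_\sigma(W;\widetilde X)\mid W\in\Omega\}, \tag{3}$$

$$\min\Big\{\Phi(y,S):=\min_{Z\in\mathcal P^*}\phi(y,S,Z)\ \Big|\ y\in\mathbb R^m,\ S\in\mathcal K^*\Big\}. \tag{4}$$

Let $\mathcal T$ be the linear span of $\mathcal P$. It is the tangent cone of $\mathcal P$ at every relative interior point. The generalized Slater condition of [13] is the following.

**Assumption 2.** The matrix $X_0$ in Assumption 1 can be chosen in $\operatorname{relint}(\mathcal P)$, and $\mathcal A(\mathcal T)=\mathbb R^m$.

The equation $\mathcal AX_0=b$ is missing from the printed form of this condition in [13, (10)]. It appears in the restatement [13, (11)], and [13, Lemma 2.1] is false without it. Section 2.3 covers the literal reading as well.

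Define

$$R(W):=\widetilde X+\sigma E(W),\qquad p(X):=\langle -C,X\rangle-\frac1{2\sigma}\|X-\widetilde X\|^2 .$$

**Lemma 2.1.** *For all $X\in\mathcal F$ and $W\in\Omega$,*

$$\phi(W)-p(X)=\frac1{2\sigma}\|R(W)-X\|^2+\langle X,S\rangle+\langle X,Z\rangle, \tag{5}$$

*and the three terms on the right are nonnegative. Under Assumption 2, every level set $\{W\in\Omega\mid\phi(W)\le\alpha\}$ is bounded.*

*Proof.* To obtain (5), expand $\|(\widetilde X-X)+\sigma E(W)\|^2$ and use $\langle X,\mathcal A^*y\rangle=\langle b,y\rangle$. The signs follow from $X\in\mathcal K\cap\mathcal P$.

Under Assumption 2, choose $\epsilon>0$ such that $X_0-H\in\mathcal K$ whenever $\|H\|\le\epsilon$, and $X_0-H\in\mathcal P$ if moreover $H\in\mathcal T$. Taking $H$ in the direction of $S$, and then of $\Pi_{\mathcal T}Z$, gives

$$\langle X_0,S\rangle\ge\epsilon\|S\|,\qquad\langle X_0,Z\rangle\ge\epsilon\|\Pi_{\mathcal T}Z\|.$$

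So (5) with $X=X_0$ bounds $\mathcal A^*y+S+Z$, $S$ and $\Pi_{\mathcal T}Z$ on the level set, and hence bounds $\Pi_{\mathcal T}\mathcal A^*y$. The map $\Pi_{\mathcal T}\mathcal A^*$ is injective, being the adjoint of the surjection $\mathcal A|_{\mathcal T}$. Thus $y$ is bounded, and then so is $Z$. ∎

### 2.1 The Algorithm and Its Stopping Criteria

Put $\widehat C:=C-\sigma^{-1}\widetilde X$. Given $W^l\in\Omega$, let

$$\varphi_l(y):=\min_{S\in\mathcal K^*}\phi(y,S,Z^l),\qquad\text{so that}\qquad \nabla\varphi_l(y)=\sigma\mathcal A\,\Pi_{\mathcal K}(\mathcal A^*y+Z^l-\widehat C)-b. \tag{6}$$

The functions $\Phi$ and $\varphi_l$ agree with those of [13] up to an additive constant. For $\xi_1\in(0,1)$ and $\xi_2>0$, the stopping criteria of [13] are

- **(A1)** $\ \varphi_l(y^{l+1})\le\varphi_l(y^l)-\frac{\xi_1}2|\langle\nabla\varphi_l(y^l),y^{l+1}-y^l\rangle|$,
- **(A2)** $\ \|\nabla\varphi_l(y^{l+1})\|\le\xi_2\big(\varphi_l(y^l)-\varphi_l(y^{l+1})\big)^{1/2}$.

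We require only

- **(A)** $\ \|\nabla\varphi_l(y^{l+1})\|^2\le\xi_2^2\big(\phi(W^l)-\varphi_l(y^{l+1})\big)$.

Since $\varphi_l(y^l)\le\phi(W^l)$, (A2) implies (A). The proofs in [13] work with a variant pair of criteria, [13, (32) and (33)], and the second of these is exactly (A). Our results therefore apply to either pair.

> **Algorithm MSNCG.** Choose $W^0\in\Omega$. For $l=0,1,\dots$:
>
> **Step 1.** Run the semismooth Newton-CG (SNCG) method on $\varphi_l$ from $y^l$ to obtain a point $y^{l+1}$ satisfying (A).
>
> **Step 2.** Set $S^{l+1}=\Pi_{\mathcal K^*}(\widehat C-\mathcal A^*y^{l+1}-Z^l)$ and $Z^{l+1}=\Pi_{\mathcal P^*}(\widehat C-\mathcal A^*y^{l+1}-S^{l+1})$.

The convergence proof does not depend on how $y^{l+1}$ is found. For completeness, we check that Step 1 terminates.

Let $\kappa:=\sigma\|\mathcal A\|^2$, which is a Lipschitz constant of $\nabla\varphi_l$. The SNCG method [13, 14] has parameters $\mu\in(0,\frac12)$ and $\delta,\tau_1,\tau_2\in(0,1)$, and starts from $u^0=y^l$. When $g_j:=\nabla\varphi_l(u^j)\neq0$, it computes $d^j$ by one or more conjugate gradient steps, starting from zero, on

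$$(V_j+\varepsilon_jI)d=-g_j,\qquad \varepsilon_j:=\tau_1\min\{\tau_2,\|g_j\|\}.$$

Here $V_j$ is a generalized Hessian, with $0\preceq V_j\preceq\kappa I$. Then $u^{j+1}=u^j+\alpha d^j$ for the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that $\varphi_l(u^j+\alpha d^j)\le\varphi_l(u^j)+\mu\alpha\langle g_j,d^j\rangle$.

**Lemma 2.2.** *Criterion (A2), and hence (A), holds after finitely many SNCG steps.*

*Proof.* Let $g_j\ne0$ and $H=V_j+\varepsilon_jI$. The vector $d^j$ minimizes $q(d)=\langle g_j,d\rangle+\frac12\langle d,Hd\rangle$ over a subspace containing $g_j$. Therefore

$$-\langle g_j,d^j\rangle=\langle d^j,Hd^j\rangle=-2q(d^j)\ge\max\{\varepsilon_j\|d^j\|^2,\ \|g_j\|^2/(\kappa+1)\}.$$

By the Lipschitz bound, every $\alpha\le\varepsilon_j/\kappa$ passes the line search. So step $j$ lowers $\varphi_l$ by at least $\mu\min\{1,\delta\varepsilon_j/\kappa\}\|g_j\|^2/(\kappa+1)$.

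If some $g_j$ vanishes, (A2) holds at $u^j$. Otherwise $g_j\to0$, because $\varphi_l\ge p(X_0)$ by (5). Since $\varphi_l(u^0)-\varphi_l(u^j)\ge\varphi_l(u^0)-\varphi_l(u^1)>0$ for $j\ge1$, (A2) eventually holds. ∎

**Remark 2.1.** As printed, (A1) and (A2) can be incompatible. Take $\mathcal P=\mathcal S^2$, $\mathcal AX=X_{11}+10X_{22}$, $b=\sigma=1$, $C=\operatorname{Diag}(0,20)$ and $\widetilde X=0$. Then

$$\varphi_0(y)=-y+\tfrac12y_+^2+50(y-2)_+^2 .$$

At $y^0=2.1$ we have $\varphi_0'(y^0)=11.1$ and $\varphi_0(y^0)-\min\varphi_0=1.105$. Let $\xi_1=\xi_2=\frac12$. Then (A1) forces $|y^1-2.1|<0.4$, and so $\varphi_0'(y^1)>0.7$. But (A2) forces $|\varphi_0'(y^1)|<0.53$. Thus the achievability statement [13, Lemma 2.4] should be read as referring to the variant pair [13, (32) and (33)].

### 2.2 The Convergence Theorem

The next statement is [13, Theorem 2.5], with (A1) and (A2) weakened to (A).

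**Theorem 2.3.** *Under Assumption 2, any sequence $\{W^l\}$ produced by Algorithm MSNCG is bounded, and $\|Z^{l+1}-Z^l\|\to0$. Each accumulation point $(\hat y,\widehat S)$ of $\{(y^l,S^l)\}$ solves (4), and $\widehat W=(\hat y,\widehat S,\widehat Z)$ solves (3), where $\widehat Z:=\Pi_{\mathcal P^*}(\widehat C-\mathcal A^*\hat y-\widehat S)$.*

*Proof.* For $l\ge1$, put $R^l:=R(W^l)$ and $U^l:=R(y^l,S^l,Z^{l-1})=R^l+\sigma(Z^{l-1}-Z^l)$. Applying (1) to the two projections in Step 2 gives

$$U^l\in\mathcal K,\quad\langle U^l,S^l\rangle=0,\qquad R^l\in\mathcal P,\quad\langle R^l,Z^l\rangle=0, \tag{7}$$

and (6) becomes $\nabla\varphi_l(y^{l+1})=\mathcal AU^{l+1}-b$. Since $\varphi_l(y^{l+1})=\phi(y^{l+1},S^{l+1},Z^l)$ and $\phi$ is quadratic,

$$\varphi_l(y^{l+1})-\phi(W^{l+1})=\langle R^{l+1},Z^l-Z^{l+1}\rangle+\frac\sigma2\|Z^{l+1}-Z^l\|^2 .$$

The inner product is nonnegative by (7). Combining this with (A), we obtain

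$$\phi(W^l)-\phi(W^{l+1})\ \ge\ \xi_2^{-2}\|\mathcal AU^{l+1}-b\|^2+\frac\sigma2\|Z^{l+1}-Z^l\|^2. \tag{8}$$

Thus $\phi(W^l)$ is nonincreasing, and $\{W^l\}$ is bounded by Lemma 2.1. As $\phi\ge p(X_0)$ on $\Omega$, (8) also gives $\mathcal AU^l\to b$ and $Z^{l+1}-Z^l\to0$.

Now let $(y^l,S^l)\to(\hat y,\widehat S)$ along a subsequence. Along it, $Z^l\to\widehat Z$ by Step 2, so $R^l$ and $U^l$ both tend to $\widehat X:=R(\widehat W)$. Passing to the limit in (7) and in $\mathcal AU^l\to b$ gives

$$\widehat X\in\mathcal F,\qquad \langle\widehat X,\widehat S\rangle=\langle\widehat X,\widehat Z\rangle=0 .$$

Take $X=\widehat X$ in (5). The right-hand side is nonnegative on $\Omega$ and vanishes at $\widehat W$. Hence $\widehat W$ solves (3), and consequently $(\hat y,\widehat S)$ solves (4). ∎

**Remark 2.2.** The proof uses only that $\mathcal K$ and $\mathcal P$ are closed convex cones, with $X_0\succ0$ read as $X_0\in\operatorname{int}\mathcal K$. Together with (5), it also gives strong duality and convergence of the objective values:

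$$\lim_{l\to\infty}\phi(W^l)=\min_\Omega\phi=p(\widehat X)=\max_{\mathcal F}p. \tag{9}$$

### 2.3 Inner Problems with Unbounded Level Sets

Let $\mathcal P$ be the cone of nonnegative matrices, and let $\mathcal AX=X_{12}$ and $b=0$. Then $\phi(y-t,S,Z+t\mathcal A^*1)$ does not depend on $t\ge0$, so the nonempty level sets are unbounded. Yet Assumption 1 and the printed condition [13, (10)] both hold. The same happens for the $\theta_+$ problems tested in [13].

The argument of [13] does not reach this case, but its theorem remains true. To prove this extension we use two classical facts.

- **Hoffman's bound** [6]. For a linear map $T$ and a polyhedron $Q$ there is $c>0$ with the following property. If $w\in Q$ and $v\in T(Q)$, then some $w'\in Q$ satisfies $Tw'=v$ and $\|w-w'\|\le c\|Tw-v\|$.
- **Łojasiewicz's inequality** [2, Corollary 2.6.7]. Let $f,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $h=0$ wherever $f=0$. Then $|h|\le c|f|^\theta$ for some $c>0$ and $\theta\in(0,1)$.

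The summation at the end of the proof follows Attouch and Bolte [1]. Wang and Pong [12] use related error bounds on unbounded dual solution sets, for exact steps and under a relative interior condition.

**Theorem 2.4.** *All conclusions of Theorem 2.3 hold under Assumption 1 alone. Moreover, $\sum_l\|Z^{l+1}-Z^l\|<\infty$.*

*Proof.* Assumption 2 was used only for boundedness. Below, $c$ denotes positive constants independent of $l$.

Let $\mathcal NW:=(S,\ \mathcal A^*y+Z,\ \langle X_0,Z\rangle)$. By (5) with $X=X_0$, we have $\phi=g\circ\mathcal N$ for a polynomial $g$. The set $\mathcal N(\Omega)$ is the product of $\mathcal S^n_+$ and a polyhedral cone. Hence

$$\Lambda:=\{v\in\mathcal N(\Omega)\mid g(v)\le\phi(W^0)\}$$

is closed and semialgebraic. It is bounded by (5), since $X_0\succ0$, and it contains every $\mathcal NW^l$ by (8). In particular, $\phi$ attains its minimum $\phi^*$ on $\Omega$.

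Put $e_l:=\phi(W^l)-\phi^*$ and, for $l\ge1$, $a_l:=(e_{l-1}-e_l)^{1/2}$. Apply Łojasiewicz's inequality on $\Lambda$ to $f=g-\phi^*$, with $h$ the distance to the zero set of $f$ in $\Lambda$. Then apply Hoffman's bound to $(y,Z)\in\mathbb R^m\times\mathcal P^*$. For each $l$ we obtain a solution $\overline W$ of (3) with $\|W^l-\overline W\|\le c\,e_l^\theta$.

We have $\nabla\phi(W^l)=(\mathcal AR^l-b,R^l,R^l)$. So convexity, (7) and (8) give

$$e_l\le\langle\nabla\phi(W^l),W^l-\overline W\rangle\le\langle\mathcal AR^l-b,\,y^l-\bar y\rangle+\langle R^l-U^l,\,S^l-\overline S\rangle\le c\,a_le_l^\theta .$$

Thus $e_l^{1-\theta}\le c\,a_l$. By the concavity of $t\mapsto t^\theta$,

$$a_{l+1}^2=e_l-e_{l+1}\le\theta^{-1}e_l^{1-\theta}(e_l^\theta-e_{l+1}^\theta)\le c\,a_l(e_l^\theta-e_{l+1}^\theta).$$

It follows that $2a_{l+1}\le a_l+c(e_l^\theta-e_{l+1}^\theta)$, and summing gives $\sum_la_l<\infty$. By (8), $\sum_l\|Z^{l+1}-Z^l\|<\infty$, so $\{Z^l\}$ is bounded. Since $\mathcal NW^l\in\Lambda$ and $\mathcal A^*$ is injective, $\{S^l\}$ and $\{y^l\}$ are bounded too. ∎

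## 3 Convergence of the Augmented Lagrangian Method

Identity (5) also lets us write out Rockafellar's proximal point argument [9] for the outer iteration in a few lines. Let $\phi_k$ and $p_k$ denote $\phi$ and $p$ for $(\sigma,\widetilde X)=(\sigma_k,X^k)$, where $\sigma_k\ge\sigma_0>0$. We stop Algorithm MSNCG at a point $W^{k+1}$ satisfying

- **(B)** $\ \phi_k(W^{k+1})-\min_\Omega\phi_k\le\epsilon_k^2/(2\sigma_k)$, where $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$.

By (9), this takes finitely many steps whenever $\epsilon_k>0$. Criterion (B) is the one in [9]. Criterion (B1) of [13] is printed without the divisor $2\sigma_k$. The two are equivalent when $\{\sigma_k\}$ is bounded, and we make no claim about (B1) otherwise.

**Theorem 3.1.** *Suppose that Assumption 2 holds and that (P) has an optimal solution. Let (2) be run with criterion (B). Then $\{X^k\}$ converges to an optimal solution of (P), $E(W^k)\to0$, and $\langle-b,y^k\rangle\to\max(\mathrm P)=\min(\mathrm D)$. The sequence $\{W^k\}$ is bounded, and its accumulation points solve (D).*

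The dual Slater point $(y_0,S_0,Z_0)$ assumed in [13, Theorem 3.1] ensures that (P) has a solution, since $\langle C,X\rangle\ge\langle b,y_0\rangle+\langle S_0,X\rangle$ on $\mathcal F$ and $S_0\succ0$.

*Proof.* The maximizer of $p_k$ on $\mathcal F$ is $\widehat X^k:=\Pi_{\mathcal F}(X^k-\sigma_kC)$. By (5), (9) and (B),

$$\|X^{k+1}-\widehat X^k\|^2+2\sigma_k\langle\widehat X^k,S^{k+1}+Z^{k+1}\rangle\le\epsilon_k^2. \tag{10}$$

Let $\overline X$ be any solution of (P). The projection inequality gives $\langle X^k-\widehat X^k,\widehat X^k-\overline X\rangle\ge\sigma_k\langle C,\widehat X^k-\overline X\rangle\ge0$, and so

$$\|X^k-\overline X\|^2\ge\|\widehat X^k-\overline X\|^2+\|X^k-\widehat X^k\|^2+2\sigma_0\langle C,\widehat X^k-\overline X\rangle. \tag{11}$$

Hence $\|X^{k+1}-\overline X\|-\epsilon_k\le\|\widehat X^k-\overline X\|\le\|X^k-\overline X\|$. Since $\sum_k\epsilon_k<\infty$, these distances have a common finite limit, and the last two terms of (11) tend to zero. Thus $\{X^k\}$ has an accumulation point, and that point solves (P). Choosing it as $\overline X$ gives $X^k\to\overline X$ and $\widehat X^k\to\overline X$.

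It follows that $E(W^{k+1})=(X^{k+1}-X^k)/\sigma_k\to0$. Taking the inner product with $\widehat X^k$ and using (10), we get $\langle b,y^k\rangle\to\langle C,\overline X\rangle$. So $L_1(W^k;0)$ is bounded, and Lemma 2.1 bounds $\{W^k\}$. Every accumulation point is feasible for (D) with value $\max(\mathrm P)$, and is therefore optimal by weak duality. ∎

## References

[1] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] N. Gaffke and R. Mathar, *A cyclic projection algorithm via duality*, Metrika, 36 (1989), pp. 29–54.

[4] S.-P. Han, *A successive projection method*, Math. Program., 40 (1988), pp. 1–14.

[5] P. Häusner, J. Rudzusika, J. Sjölund and O. Öktem, *Learning inexact alternating minimization for convex problems with quadratic coupling*, arXiv:2611.12544 (2026).

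[6] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[7] J.-J. Moreau, *Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires*, C. R. Acad. Sci. Paris, 255 (1962), pp. 238–240.

[8] C. H. J. Pang, *Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions*, arXiv:1709.09499 (2017).

[9] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[10] D. Sun, K.-C. Toh and L. Yang, *An efficient inexact ABCD method for least squares semidefinite programming*, arXiv:1505.04278 (2015).

[11] D. Sun, K.-C. Toh, Y. Yuan and X.-Y. Zhao, *SDPNAL+: A Matlab software for semidefinite programming with bound constraints (version 1.0)*, Optim. Methods Softw., 35 (2020), pp. 87–115.

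[12] X. Wang and T. K. Pong, *Convergence rate analysis of a Dykstra-type projection algorithm*, arXiv:2301.03026 (2023).

[13] L. Yang, D. Sun and K.-C. Toh, *SDPNAL+: A majorized semismooth Newton-CG augmented Lagrangian method for semidefinite programming with nonnegative constraints*, Math. Program. Comput., 7 (2015), pp. 331–366; arXiv:1406.0942.

[14] X.-Y. Zhao, D. Sun and K.-C. Toh, *A Newton-CG augmented Lagrangian method for semidefinite programming*, SIAM J. Optim., 20 (2010), pp. 1737–1765.
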